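# The Speed Limit of Retention Depolarization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retention fairness asks a recommender system to keep equal fractions of its user groups on the platform, although it does not know what makes users leave. In a $d$-dimensional linear MDP, the ReFair framework bounds the cumulative violation of this requirement by $\tilde O(d\sqrt T)$ over $T$ rounds, and leaves open how far its constraint relaxation can be tightened.

In this paper, we determine the optimal expected violation for large groups of equal size and weight. We assume that in every state some unknown item makes a user leave with probability at least $\rho$. The case $\rho=1$ covers the finite-state environments in which exact parity is always feasible. For two groups whose size tends to infinity, the minimax violation is $\sqrt{d/(2\rho)}$ up to an additive $2/\rho$, with no dependence on $T$. For many groups and large $d$, the constant $1/\sqrt2$ approaches $\sqrt\pi/2$. After one group is lost, the optimal retention gap follows the Gaussian curve $e^{-\rho t^2/d}$ on the time scale $\sqrt d$. One algorithm attains all three rates, and it adds only a horizon-free term to the regret of any single-user base recommender.

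## KEYWORDS

recommender system, retention fairness, linear MDP, minimax lower bound

## 1 INTRODUCTION

Recommender systems learn from the users who stay, so a group that begins to leave may be served worse and shrink further [2, 3]. ReFair [1] counters this by constraining the difference in retention between groups in every round. Since the dynamics must be estimated, it relaxes the constraint by a confidence width. Its Theorem 3.4 states a cumulative violation of $\tilde O(d\sqrt T)$, and its conclusion asks whether the relaxation is tight.

To see what limits any algorithm, suppose that one group suddenly loses its users. They cannot return, so parity requires the retention of the other group to fall as well. Suppose that each round presents this other group with $\sqrt d$ unfamiliar items, of which only one affects retention. However many users there are, only a $1/\sqrt d$ fraction receive that item on average. Once it has been identified, they have moved on to new items. A $d$-dimensional model has room for about $\sqrt d$ such rounds.

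We show that for large groups this is essentially the only obstruction. The usual analysis of parallel linear learning pays for $\tilde O(d)$ rounds in which the estimate is unreliable [8]. We instead act usefully *during* these rounds. Departure probabilities are nonnegative, so $k$ unlearned directions slow the correction by a factor of only $k+1$. The whole run contains about $d$ unlearned directions.

Our contributions are listed below. They concern groups of $n$ users each, equal weights, and a fixed value of the parameter $\rho$.

- **The optimal violation.** For two groups and long horizons, every algorithm has worst-case expected violation at least $\sqrt{d/(2\rho)}-2/\rho$. Our algorithm, ReLevel, achieves $\sqrt{d/(2\rho)}+1/\rho+o(1)$ as $n\to\infty$, uniformly in $T$. The rate is $\Theta(\sqrt d)$ once $n\ge d^4$, whereas it is $\Theta(d)$ for $n=1$.
- **The optimal speed.** We bound the gap in every round by a Gaussian smoothing of past losses. When $d\to\infty$ and $n$ is superpolynomial in $d$, a lower bound matches this curve.
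- **Many groups.** In the same limit, the minimax constant for $K$ groups lies in $[\sqrt\pi/2-2/\sqrt K,\ \sqrt\pi/2]$.

## 2 PRELIMINARY

We use the linear model of [1]. There is a finite item set $\mathcal A$, a state space with an absorbing departure state $o$, and a known feature map with $\|\phi(s,a)\|\le1$. Group $g\in\{1,\dots,K\}$ has unknown transitions
$$\mathbb P^g(\cdot\mid s,a)=\langle\phi(s,a),\mu^g(\cdot)\rangle,$$
where $\|\int v\,d\mu^g\|\le\sqrt d$ whenever $\|v\|_\infty\le1$. Rewards are linear, lie in $[0,1]$, and vanish at $o$. The *hazard*, or probability of leaving, is
$$h^g(s,a)=\langle\phi(s,a),\theta^g\rangle\in[0,1],\qquad \theta^g=\mu^g(\{o\}),\qquad\|\theta^g\|\le\sqrt d .$$

Each group has $n$ users with i.i.d. initial states other than $o$. In each round all present users receive an item and move independently. An algorithm sees groups, states and rewards, and may treat each user differently.

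**Violation.** Let $n_t^g$ count the users of group $g$ present at time $t$. Let $\mathcal F_t$ be the history before the items of round $t$ are drawn. Define
$$\mathrm{Gap}_t=\max_{g,g'}\frac{n_t^g-n_t^{g'}}n,\qquad C(T)=\sum_{t=0}^{T-1}\max_{g,g'}\frac{\mathbb E[n_{t+1}^g-n_{t+1}^{g'}\mid\mathcal F_t]}n .$$
For $K=2$, this is $C_{\rm reg}(T)$ of [1] with weight $w=1$, evaluated on each group's empirical state distribution, including its mass at $o$. Jensen's inequality gives
$$\sum_{t=1}^T\max_{g,g'}\frac{\mathbb E[n_t^g-n_t^{g'}]}n\ \le\ \mathbb E\,C(T)\ \le\ \sum_{t=1}^T\mathbb E\,\mathrm{Gap}_t. \tag{1}$$
We bound the left side from below and the right side from above.

**Definition 2.1** (Responsiveness). An environment is *$\rho$-responsive*, for $\rho\in(0,1]$, if $\max_a h^g(s,a)\ge\rho$ for every group $g$ and every state $s$ that it can reach. The minimax violation over these environments is
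$$\mathfrak C_K(d,n,\rho)=\sup_T\ \inf_{\text{algorithm}}\ \sup_{\text{environment}}\mathbb E\,C(T).$$

**Relation to feasibility.** The analysis of [1] presupposes a fair policy in every round. Call a finite-state environment *always feasible* if the current summand of $C(T)$ can be made zero in every reachable configuration. Our results for $\rho=1$ hold unchanged for this class (Appendix 7.3). For $\rho<1$ we need no feasibility assumption.

**Regret.** Following [1], the regret is the average over users of
$$\sum_{t=0}^{T-1}\mathbb E\Big[V_t^*(s_{u,t})-\sum_{i=t}^T\gamma^{i-t}r(s_{u,i},a_{u,i})\Big],$$
where $\gamma<1$. We take $V_t^*$ to be the *unconstrained* optimal value for rounds $t,\dots,T$, which dominates the value of any fair policy.

## 3 RELEVEL: AN APPROACH WITH HORIZON-FREE GUARANTEES

Initially all users are *regular*, and each is served by an independent copy of a single-user base algorithm $\mathcal B$. At the start of round $t$, let $m_t$ be the smallest number of present regular users in any group. Each group permanently *marks* its lowest-indexed present regular users until exactly $m_t$ remain regular.

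Let $Q_t^g$ be the set of present marked users of group $g$, and let $q_t^g=|Q_t^g|$. Then
$$n_t^g=m_t+q_t^g,\qquad \mathrm{Gap}_t\le\bar q_t:=\max_g q_t^g/n .$$
We call $\sigma_t=(m_{t-1}-m_t)/n$ the *shock* at time $t$. It is the largest share of a group that has just left under $\mathcal B$, and $\sum_t\sigma_t\le1$.

A group never marks more users than the other groups have lost under $\mathcal B$. Parity is restored when the marked users leave. This is levelling down, which the constraint itself forces after an irreversible loss. It remains to choose items for the marked users. We do so separately in each group and drop the index $g$.

### 3.1 Acting in a Partly Learned Environment

We use two classical facts.

- **Optimal design [12].** Every finite set $\mathcal X\subset\mathbb R^d$ carries a distribution $\xi$ such that $\max_{x\in \mathcal X}\langle x,v\rangle^2\le d\,\mathbb E_\xi\langle x,v\rangle^2$ for all $v$.
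- **Minkowski–Radon inequality [13].** If $\mathcal Y$ is a compact convex set of dimension $j\ge1$ with centroid $\bar y$, then $\bar y-(y-\bar y)/j\in \mathcal Y$ for all $y\in \mathcal Y$.

**Exploration policy.** Let $\xi_s$ be an optimal design for $\{\phi(s,a)\}_a$, and put $\Sigma_s=\mathbb E_{\xi_s}\phi\phi^\top$. With $h_{\max}=\max_ah(s,a)$, we have $h_{\max}^2\le d\,\mathbb E_{\xi_s}h^2\le d\,h_{\max}\mathbb E_{\xi_s}h$. Hence
$$\mathbb E_{\xi_s}h\ge\rho/d. \tag{2}$$

**Centroid policy.** Suppose we are given an estimate $\hat\theta$ and a matrix $\Psi$ of rank $k$, which represents the unlearned directions. At state $s$, let $\bar y$ be the centroid of the convex hull of $\{\Psi\phi(s,a)\}_a$. The centroid policy is
$$\pi_s\in\arg\max_\pi\big\{\mathbb E_\pi\langle\phi,\hat\theta\rangle:\ \mathbb E_\pi\Psi\phi=\bar y\big\}. \tag{3}$$

**Lemma 3.1.** *If $\theta=\hat\theta+\Psi^\top z+v$ for some vectors $z$ and $v$, then*
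$$\mathbb E_{\pi_s}h\ \ge\ \frac{\rho}{k+1}-2\max_a|\langle\phi(s,a),v\rangle| .$$

The bound does not involve $z$, so the error in the unlearned directions may be arbitrarily large.

### 3.2 Environment Learning

Fix an exploration rate $\eta\in(0,1)$ and a threshold $R\ge3$. We declare a direction unlearned if the current round is about to supply more than $R$ times the information collected on it so far.

---

**Algorithm 1** ReLevel, for the marked users of one group.

Set $\Lambda_0=I$ and $f_0=0$. In each round $t$:

1. Compute $\hat\theta_t=\Lambda_t^{-1}f_t$ and $H_t=\eta\sum_{u\in Q_t}\Sigma_{s_{u,t}}$.
2. Let $P_t$ be the orthogonal projection onto the eigenvectors of $\Lambda_t^{-1/2}H_t\Lambda_t^{-1/2}$ with eigenvalue above $R$. Put $k_t=\operatorname{rank}P_t$ and $\Psi_t=P_t\Lambda_t^{-1/2}$.
3. Independently for each $u\in Q_t$, *explore* with probability $\eta$ by drawing from $\xi_{s_{u,t}}$. Otherwise draw from Eq. (3) with $(\hat\theta_t,\Psi_t)$.
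4. Set $\Lambda_{t+1}=\Lambda_t+H_t$. Obtain $f_{t+1}$ by adding to $f_t$ the feature $\phi(s_{u,t},a_{u,t})$ of every user who explored and left.

---

Write
$$N=\frac{3nd}{\eta\rho},\quad L=\ln(1+N),\quad D=\frac{dL}{\ln R},\quad\rho'=(1-\eta)^2\rho,\quad\delta=\frac{43\,d^4L^2R}{\eta^3\rho^2\,n}.$$
For large $n$ we will take $R$ close to $n$ on a logarithmic scale, so that $D\approx d$, $\rho'\approx\rho$ and $\delta\approx0$. This removes the logarithm that determinant arguments normally lose.

Call round $t$ *early* if $\sum_{i\le t}q_i\le N$. Call a pair $(u,t)$ with $u\in Q_t$ *good* if $t$ is early and, given $\mathcal F_t$, user $u$ leaves with probability at least $\rho'/(k_t+1)$. Otherwise call the pair *bad*.

**Lemma 3.2.** *On every run, $\sum_{t\text{ early}}k_t\le D$. The expected total number of bad pairs is at most $\delta n$.*

**Theoretical Analysis.** Define
$$G(\ell)=\exp\Big(-\frac{\rho'\ell^2}{D+\ell}\Big),\qquad\Gamma=\frac12\sqrt{\frac{\pi D}{\rho'}}+\frac1{\rho'}+1 .$$

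**Theorem 3.3.** *In every $\rho$-responsive environment, and for every $\mathcal B$, ReLevel satisfies the following.*

*(a) In every round $t$,*
$$\mathbb E\,\mathrm{Gap}_t\le\mathbb E\sum_{i=1}^t\sigma_i\,G(t-i)+\sqrt{K/n}+K\delta .$$

*(b) For every $K$ and $T$,*
$$\mathbb E\,C(T)\le\Gamma+K\sqrt{\Gamma(1/\rho'+2\delta)}+K\delta .$$

*(c) For $K=2$ and every $T$,*
$$\mathbb E\,C(T)\le\sqrt{\frac D{2\rho'}}+\frac1{\rho'}+2\delta+\frac{2D}{\rho'\sqrt n}.$$

*(d) Its regret exceeds that of $\mathcal B$ by at most $(1-\gamma)^{-2}$ times the bound in (b), or the bound in (c) when $K=2$.*

## 4 LOWER BOUNDS AND MINIMAX RATES

**Chain environments.** Let $\mathcal A=\{1,\dots,d\}$, and let every feature be a standard basis vector. One coordinate is shared by $o$ and an exit state, and it leads to $o$. Group 1 starts at the exit state, so it leaves in the first round.

Another group starts at the first state of a chain $1,\dots,\ell$. State $i$ owns a block of $\kappa_i$ coordinates, and $\phi(i,\cdot)$ maps $\mathcal A$ onto that block. The blocks are disjoint, which requires $\sum_i\kappa_i\le d-1$. One coordinate $J_i$ of block $i$ has hazard $\rho$, and the others have hazard zero. Survivors move to the next state, and from state $\ell$ to the exit state. Unused coordinates lead to $o$, and rewards are zero.

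Every coordinate of $\mu$ is a probability measure, so the norm conditions hold. The environment is $\rho$-responsive.

**Theorem 4.1.** *For every $n$ and every algorithm, each of the following bounds holds in some finite-state $\rho$-responsive environment. Parts (a), (b) and (d) use two groups.*

*(a) For any given $1\le t\le d-1$, with group 1 leaving in the first round,*
$$\mathbb E\,\mathrm{Gap}_t\ge\Big(1-\frac{\rho}{\lfloor(d-1)/t\rfloor}\Big)^t .$$

*(b) For $T\ge\sqrt{2d/\rho}$, we have $\mathbb E\,C(T)\ge\sqrt{d/(2\rho)}-2/\rho$.*

*(c) For fixed $K$ and $\rho$, as $d\to\infty$ with $T\ge\sqrt{Kd/\rho}$,*
$$\mathbb E\,C(T)\ge\big(\sqrt\pi/2-2/\sqrt K-o(1)\big)\sqrt{d/\rho}.$$

*(d) For $T\ge d/\rho$, we have $\mathbb E\,C(T)\ge\frac12\lfloor(d-1)/(2\rho n)\rfloor$.*

Combining the two theorems gives our main result.

**Theorem 4.2.** *Fix $\rho\in(0,1]$.*

*(a) For every $d$, as $n\to\infty$,*
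$$\sqrt{\frac d{2\rho}}-\frac2\rho\ \le\ \mathfrak C_2(d,n,\rho)\ \le\ \sqrt{\frac d{2\rho}}+\frac1\rho+o(1).$$

*(b) As $d\to\infty$, we have $\mathfrak C_2=\Theta(\sqrt d)$ uniformly over $n\ge d^4$, and $\mathfrak C_2=\Theta(d)$ for $n=1$.*

*(c) Let $d\to\infty$ with $\ln n/\ln d\to\infty$. Then $\mathfrak C_2\sim\sqrt{d/(2\rho)}$. For each fixed $K$, all limit points of $\mathfrak C_K/\sqrt{d/\rho}$ lie in $[\sqrt\pi/2-2/\sqrt K,\ \sqrt\pi/2]$.*

*(d) In the same limit, fix $x>0$. Over two-group $\rho$-responsive environments in which one group leaves in the first round, the minimax value of $\mathbb E\,\mathrm{Gap}_{\lceil x\sqrt d\rceil}$ tends to $e^{-\rho x^2}$.*

The two constants have a simple explanation. The area under $e^{-x^2}$ on $[0,\infty)$ is $\sqrt\pi/2$, but a single group cannot be extremal at all times, because each target time needs a different division of the $d$ coordinates. The worst single group instead loses users at a constant rate, which gives area $1/\sqrt2$. With many groups, different groups are extremal at different times.

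## 5 RELATED WORK

**Retention and Fairness.** Hashimoto et al. [2] and Zhang et al. [3] study how learning amplifies differences in group size. Ben-Porat et al. [4] study departing users who arrive one after another. Our model, both performance measures, and the question of tightness come from ReFair [1], which is the closest work. Its bound is stated with high probability and for general weights. Ours are in expectation and for equal weights.

**Constraint Violation.** For episodic linear constrained MDPs, Ghosh et al. [5] and Zhou [6] obtain square-root bounds on violation without cancellation or strict feasibility. Zuo et al. [7] obtain constant violation using a safety margin, for which an equality constraint leaves no room. These works allow restarts, so they do not determine the rate studied here.

**Parallel Linear Learning.** Chan et al. [8] bound the cost of parallel feedback by $\tilde O(d)$ rounds for general contexts. Several of our tools are standard. The determinant potential is used as in [9], estimation with an expected covariance matrix appears in [10], and centroids are used for contextual search in [11]. Lower bounds built from fresh contexts with one hidden label are familiar from multiclass bandits [14]. Our additions are the tradeoff of Lemmas 3.1 and 3.2 between unlearned directions and progress, and the sharp rates that follow from it.

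## 6 CONCLUSION

For large responsive groups of equal size, the optimal retention-fairness violation has order $\sqrt d$ and does not depend on the horizon. The optimal gap closes along a Gaussian curve. The analysis also shows that a small violation can be achieved by losing users, so it should be reported together with retention itself.

The exact constant for each fixed $K\ge3$ remains open, as do unequal group sizes and weights. We also do not know the smallest group size that permits violation $O(\sqrt d)$. Theorems 4.1(d) and 4.2(b) place it between order $\sqrt d$ and $d^4$.

## 7 APPENDIX

### 7.1 Proofs of the Upper Bounds

**Proof of Lemma 3.1:**

Let $a^*$ maximize $h(s,\cdot)$. The convex hull used in Eq. (3) has dimension at most $k$. By the Minkowski–Radon inequality, some distribution $\pi'$ has $\mathbb E_{\pi'}\Psi\phi=\bar y$ and $\pi'(a^*)\ge1/(k+1)$. If the hull is a point, take $\pi'(a^*)=1$. Since $h\ge0$, we get $\mathbb E_{\pi'}h\ge\rho/(k+1)$.

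Now write
$$h=\langle\phi,\hat\theta\rangle+\langle\Psi\phi,z\rangle+\langle\phi,v\rangle .$$
Passing from $\pi'$ to $\pi_s$ does not decrease the mean of the first term. It preserves the mean of the second, and changes the mean of the third by at most $2\max_a|\langle\phi(s,a),v\rangle|$. ∎

**A coupling.** For $j=1,\dots,n$, let $t_j=\inf\{t:m_t<j\}$. Exactly $n\sigma_t$ indices have $t_j=t$, and each group marks at most $n\sigma_t$ users at time $t$. Within each group, assign these users distinct indices $j$ with $t_j=t$.

Draw independent $\mathrm{Exp}(1)$ variables $\chi_j^g$. Let $p_{u,i}$ be the departure probability of a marked user given $\mathcal F_i$. Let her leave in the first round in which $\sum_i-\ln(1-p_{u,i})$, summed from her marking, reaches her variable $\chi_j^g$. Draw the rest of her outcome from its conditional law given whether she leaves.

By memorylessness, this produces the correct process. The sequence $(m_t)$ depends only on regular users, so it is independent of all the $\chi_j^g$.

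**Proof of Lemma 3.2:**

***Unlearned directions.*** Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$ be the eigenvalues in step 2, and put $\lambda_{t,d+1}=0$. The early rounds form an initial segment, and $\Lambda_{t+1}\preceq(1+N)I$ for early $t$. Telescoping $\ln\det\Lambda_t$ gives
$$\sum_{t\text{ early}}\sum_i\ln(1+\lambda_{t,i})\le dL. \tag{4}$$
Each eigenvalue above $R$ contributes at least $\ln R$. Hence $\sum_{t\text{ early}}k_t\le D$.

Put $\omega_t=\mathbf 1\{t\text{ early}\}(k_t+1)^2\lambda_{t,k_t+1}$. On $[0,R]$, concavity gives $\lambda\le R\ln(1+\lambda)/\ln R$. By Eq. (4), the rounds with $k_t=0$ therefore contribute at most $RD$ to $\sum_t\omega_t$. If $k_t\ge1$, then $\omega_t\le4dk_tR$. Thus
$$\sum_t\omega_t\le W:=5dRD .$$

***Estimation error.*** Let $S_t=f_t-\Lambda_t\theta$ and
$$X_t=S_t^\top\Lambda_t^{-1}S_t=\|\Lambda_t^{1/2}(\hat\theta_t-\theta)\|^2 .$$
Then $X_0\le d$. The increment $S_{t+1}-S_t$ is the sum over $u\in Q_t$ of
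$$\mathbf 1\{u\text{ explores and leaves}\}\,\phi(s_{u,t},a_{u,t})-\eta\Sigma_{s_{u,t}}\theta .$$
Given $\mathcal F_t$, these vectors are independent and centered, with covariance at most $\eta\Sigma_{s_{u,t}}$. The matrix $\Lambda_{t+1}\succeq\Lambda_t$ is $\mathcal F_t$-measurable. Using $\lambda/(1+\lambda)\le\ln(1+\lambda)$, we obtain
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+\operatorname{tr}(\Lambda_{t+1}^{-1}H_t)\le X_t+\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t}.$$
So $X_t-\ln\det\Lambda_t$ is a supermartingale.

For $r\in[0,W)$, let $\tau_r$ be the first $t$ that is not early or has $\sum_{i\le t}\omega_i>r$. This is a stopping time, and all rounds before it are early. Optional stopping gives $\mathbb EX_{\tau_r\wedge T}\le d+dL\le2dL$. On every run,
$$\sum_{t\le T}\omega_tX_t\le\int_0^WX_{\tau_r\wedge T}\,dr .$$
Taking expectations, letting $T\to\infty$, and using $D\le dL$ yields
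$$\mathbb E\sum_t\omega_tX_t\le2dLW\le10\,d^3L^2R. \tag{5}$$

***Bad pairs in early rounds.*** Let $z=\Lambda_t^{1/2}(\theta-\hat\theta_t)$ and $v=\Lambda_t^{-1/2}(I-P_t)z$. Then $\theta=\hat\theta_t+\Psi_t^\top z+v$. Put $e_u=\max_a|\langle\phi(s_{u,t},a),v\rangle|$. The design property gives
$$\sum_{u\in Q_t}e_u^2\le\frac d\eta\,v^\top H_tv\le\frac d\eta\,\lambda_{t,k_t+1}X_t .$$
By Lemma 3.1, a pair in an early round is good whenever $e_u\le\eta\rho/(2(k_t+1))$. An early round thus has at most $4d\,\omega_tX_t/(\eta^3\rho^2)$ bad pairs. By Eq. (5), their expected total is at most $40d^4L^2R/(\eta^3\rho^2)$.

***Later rounds.*** By Eq. (2), every marked user leaves with probability at least $\eta\rho/d$ in each round. Let $\chi=\sum_{j\le n}\chi_j$. The coupling gives
$$\sum_tq_t\le(n+\chi)\,\frac d{\eta\rho}.$$
A round can therefore fail to be early only if $\chi>2n$. In that case $n+\chi\le3(\chi-n)^2/n$, and the right side has expectation $3$. The expected number of pairs in such rounds is at most $3d/(\eta\rho)$. The two totals sum to at most $\delta n$. ∎

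**Proof of Theorem 3.3:**

We prove (a) for $\mathbb E\bar q_t$, and (b) and (c) for $\mathbb E\sum_t\bar q_t$. This suffices by Eq. (1).

***Part (a).*** By Lemma 3.2 and Cauchy–Schwarz, any $\ell$ early rounds satisfy
$$\sum_t\frac1{k_t+1}\ge\frac{\ell^2}{D+\ell}.$$
Hence the user with index $j$ in group $g$ has at most
$$Y_j^g=\min\{\ell\ge1:\ \rho'\ell^2/(D+\ell)\ge\chi_j^g\}$$
good rounds. These variables are i.i.d., independent of $(m_t)$, and satisfy $\Pr(Y_j^g>\ell)=G(\ell)$.

Let $Z_t^g=\#\{j:t_j\le t<t_j+Y_j^g\}$. A user's stay in the marked set exceeds $Y_j^g$ by at most her number of bad rounds. Therefore
$$\mathbb E\sum_t(q_t^g-Z_t^g)_+\le\delta n. \tag{6}$$
Given the whole sequence $(m_t)$, the count $Z_t^g$ is a sum of independent indicators. Its mean is
$$\bar z_t=n\sum_{i=1}^t\sigma_iG(t-i)\le n,$$
and its variance is at most $\bar z_t$. So $\mathbb E\max_g(Z_t^g-\bar z_t)\le\sqrt{Kn}$. Together with Eq. (6), this proves (a).

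***Part (b).*** Solving the quadratic inequality gives $Y_j^g\le\sqrt{D\chi_j^g/\rho'}+\chi_j^g/\rho'+1$. Since $\mathbb E\sqrt{\chi_j^g}=\sqrt\pi/2$, we get $\sum_{\ell\ge0}G(\ell)=\mathbb EY_j^g\le\Gamma$. Hence $\sum_t\bar z_t\le n\Gamma$.

In one group, every round with $q_t\ge1$ is of at least one of three kinds.

- It contains a bad pair. The expected number of these rounds is at most $\delta n$.
- It is early and has $k_t\ge1$. There are at most $D\le\delta n$ of these.
- A marked user leaves with conditional probability at least $\rho'$. The expected number of these is at most $n/\rho'$, because at most $n$ users leave.

Thus $\mathbb E\,\#\{t:\bar q_t>0\}\le Kn(1/\rho'+2\delta)$. For any $b>0$, the inequality $x\le b+x^2/(4b)$ gives
$$n\bar q_t\le\bar z_t+b\,\mathbf 1\{\bar q_t>0\}+\sum_g\frac{(Z_t^g-\bar z_t)^2}{4b}+\sum_g(q_t^g-Z_t^g)_+ .$$
Summing over $t$ and taking expectations,
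$$\mathbb E\sum_t\bar q_t\le\Gamma+bK(1/\rho'+2\delta)+\frac{K\Gamma}{4b}+K\delta .$$
Optimizing over $b$ proves (b).

***Part (c).*** Fix a group. Let $M$ be the total number of users it marks. Let $x_t$ be the number of departures from $Q_t$, and let $\beta_t$ be the number of bad pairs in round $t$. Let $\mathcal I$ be the set of early rounds with $k_t\ge1$. Membership of $t$ in $\mathcal I$ is $\mathcal F_t$-measurable.

For $t\notin \mathcal I$, every marked user is bad or leaves with probability at least $\rho'$. So
$$q_t\le\beta_t+\mathbb E[x_t\mid\mathcal F_t]/\rho' .$$

For $t\in \mathcal I$, put
$$\Delta_t=\big|x_t-\mathbb E[x_t\mid\mathcal F_t]\big|,\qquad A_t=\beta_t+\frac{x_t+(k_t+1)\Delta_t}{\rho'} .$$
We have $q_t\le\beta_t+(k_t+1)\mathbb E[x_t\mid\mathcal F_t]/\rho'\le A_t+k_tx_t/\rho'$, and also $A_t\ge x_t$. Therefore
$$q_t-A_t\le\min\Big\{\frac{k_tx_t}{\rho'},\ q_t-x_t\Big\}\le\sqrt{\frac{k_t\,x_t(q_t-x_t)}{\rho'}} .$$

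The product $x_t(q_t-x_t)$ counts pairs of users in $Q_t$ of whom exactly one leaves in round $t$. No pair is counted in two rounds, so $\sum_tx_t(q_t-x_t)\le M^2/2$. By Cauchy–Schwarz,
$$\sum_{t\in \mathcal I}(q_t-A_t)\le M\sqrt{D/(2\rho')} .$$

Departures are conditionally independent, so $\mathbb E[\Delta_t\mid\mathcal F_t]\le\sqrt n/2$. Moreover, $\sum_{t\in \mathcal I}(k_t+1)\le2D$ and $\sum_tx_t\le M$. Adding the two kinds of rounds gives
$$\mathbb E\sum_tq_t\le\Big(\sqrt{\frac D{2\rho'}}+\frac1{\rho'}\Big)\mathbb EM+\delta n+\frac{D\sqrt n}{\rho'} .$$
When $K=2$, at most one group marks users at time $t$, and it marks at most $n\sigma_t$. Hence $M^1+M^2\le n$. Summing over both groups and dividing by $n$ proves (c).

***Part (d).*** Let $\mathrm{sub}_i(s,a)\in[0,(1-\gamma)^{-1}]$ be $V_i^*(s)$ minus the optimal value of taking item $a$ at state $s$ in round $i$. It vanishes at $o$. Telescoping the Bellman equation writes a user's regret as
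$$\sum_{i\le T}c_i\,\mathbb E\,\mathrm{sub}_i(s_{u,i},a_{u,i}),\qquad c_i=\sum_{t\le\min(i,T-1)}\gamma^{i-t}\le\frac1{1-\gamma}.$$
Couple each user with an uninterrupted run of $\mathcal B$. The runs agree until she is marked, and all terms are nonnegative. Each round she spends marked and present adds at most $(1-\gamma)^{-2}$. The average number of these rounds per user is at most $\sum_t\bar q_t$. ∎

### 7.2 Proofs of the Lower Bounds and Minimax Rates

**Proof of Theorem 4.1:**

Draw the $J_i$ independently and uniformly from their blocks. In round $i-1$, all present users of the chain group are at state $i$. The history and their items are independent of $J_i$. Averaged over the $J_i$, every algorithm therefore has
$$\frac{\mathbb E\,n_t^g}n=\prod_{i\le t}\Big(1-\frac\rho{\kappa_i}\Big)\qquad(t\le\ell). \tag{7}$$
Also $n_t^1=0$ for $t\ge1$. Each bound below holds on average over the hidden coordinates, and hence for some fixed choice of them.

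***Part (a).*** Take $\ell=t$ and $\kappa_i=\lfloor(d-1)/t\rfloor$.

***Part (b).*** Take $\ell=\lfloor\sqrt{2d/\rho}-2/\rho\rfloor$. If $\ell<1$, the claimed bound is negative. Otherwise take $\kappa_i=\lceil\rho(\ell+1-i)\rceil$. The blocks fit, since
$$1+\sum_i\kappa_i\le1+\frac{\rho\ell^2}2+\frac{3\ell}2\le\frac\rho2\Big(\ell+\frac2\rho\Big)^2\le d .$$
We have $1-\rho/\kappa_i\ge(\ell-i)/(\ell+1-i)$, so the product in Eq. (7) is at least $1-t/\ell$. By Eq. (1),
$$\mathbb E\,C(T)\ge\frac{\ell-1}2\ge\sqrt{\frac d{2\rho}}-\frac2\rho .$$

***Part (c).*** Put $\ell_j=\lfloor j\sqrt{d/(\rho K)}\rfloor$. For $1\le j<K$, give group $j+1$ its own chain of length $\ell_j$, with all blocks of size $\lfloor(d-1)/\ell_j\rfloor$ and independent hidden coordinates. The chains have distinct states. They can reuse coordinates because each group has its own $\mu^g$.

For $\ell_{j-1}<t\le\ell_j$, Eq. (7) for group $j+1$ is at least $e^{-j^2/K}-o(1)$. Hence
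$$\frac{\mathbb E\,C(T)}{\sqrt{d/\rho}}+o(1)\ \ge\ \frac1{\sqrt K}\sum_{j=1}^{K-1}e^{-j^2/K}\ \ge\ \int_{1/\sqrt K}^{\sqrt K}e^{-x^2}dx\ \ge\ \frac{\sqrt\pi}2-\frac2{\sqrt K}.$$

***Part (d).*** We may assume $d\ge2$. Replace the chain by one state with $d-1$ coordinates, at which survivors remain. Couple the run with one in which all these coordinates have hazard zero. The runs agree until a user of group 2 leaves.

The second run is independent of the hidden coordinate and gives group 2 exactly $nt$ items in $t$ rounds. So a departure from group 2 occurs by time $t$ with probability at most $\rho nt/(d-1)$. This is at most $1/2$ for $t\le(d-1)/(2\rho n)$, and Eq. (1) finishes the proof. ∎

**Proof of Theorem 4.2:**

The lower bounds follow from Theorem 4.1. For the upper bounds, fix $\alpha\in(0,1)$ and set $R=n^{1-\alpha}$ and $\eta=n^{-\alpha/6}$. If $n\to\infty$ with $n\ge d^{9/\alpha}$, then
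$$\rho'\to\rho,\qquad\delta\le\frac{43L^2}{\rho^2n^{\alpha/18}}\to0,\qquad\limsup\frac Dd\le\frac{1+\alpha}{1-\alpha},\qquad\frac D{\sqrt n}\to0 .$$
Substituting these in Theorem 3.3 and then letting $\alpha\downarrow0$ proves (a) and (c). It also proves (d), where $\sigma_1=1$ and Theorem 3.3(a) gives $\mathbb E\,\mathrm{Gap}_t\le G(t-1)+o(1)$.

For (b) with $n\ge d^4$, take $\eta=1/2$ and $R=3n^{1/16}$. Then $D=O(d)$ and $D/\sqrt n=O(1)$. Since $d^{7/2}\le n^{7/8}$, we also have $\delta=O(\sqrt d\,n^{-1/16}\ln^2n)=O(\sqrt d)$. Theorem 3.3(c) now gives $O(\sqrt d)$.

Finally, serve every marked user with $\xi_s$. By Eq. (2), each stays for at most $d/\rho$ rounds in expectation. Since $M^1+M^2\le n$, we obtain $\mathfrak C_2\le d/\rho$ for every $n$, including $n=1$. ∎

### 7.3 Always Feasible Environments

For $\rho=1$, the environments of Theorem 4.1 are always feasible: give every user an item of hazard one.

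Conversely, our upper bounds use responsiveness only at states occupied by marked users. Consider an always feasible environment in which a marked user of group $g$ is at state $s$ at time $t$. Then a user of some other group $g'$ has left by time $t$.

Under uniformly random recommendations, there is positive probability that all users of $g'$ repeat that departed user's trajectory while a user of $g$ reaches $s$ at time $t$. In this configuration $g'$ is empty, so feasibility requires every user of $g$ to leave with probability one. Hence $\max_ah^g(s,a)=1$, and all our upper bounds apply with $\rho=1$. ∎
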